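\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wb}{\bar\omega}

\title{\LARGE\bf Exact Source Seeking with Planar Constant-Speed Robot Swarms at Bounded Turn Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how precisely a swarm of $N\ge2$ constant-speed unicycles can place its centroid at the maximum of an unknown planar field. Known guiding-field laws reach an $\epsilon$-neighbourhood of the source, with a gain that depends on $\epsilon$ and on the field. We prove that, under any bound on the turn rate, the centroid can be made to converge to the source itself if and only if no speed exceeds the sum of the others. One centralised law with memory, fed with noise-free field intensities, achieves this from every initial state. It works for every continuous positive field that vanishes at infinity and has a unique global maximum and connected superlevel sets. The swarm may be assigned any geometry, and the worst-case asymptotic deviation of a robot from its place, in excess of its turning radius, is the least possible for a deterministic exact law. For a common speed $u$, we also show that an error below $\epsilon$ and a root-mean-square deformation below $\eta$ can be maintained exactly when the turn-rate bound exceeds $u/\sqrt{\epsilon^2+\eta^2}$. For smooth fields with a single critical point, whose gradient at the centroid is available, we give a continuous feedback that converges exactly for all positive gains under the same condition on the speeds.
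\end{abstract}

\section{Introduction}

A swarm of fixed-wing aircraft looking for the source of a signal can neither stop when it arrives nor turn arbitrarily fast. Acuaviva, Garcia de Marina and Jimenez \cite{source} model such robots as planar unicycles with a common constant speed $u$, and align them all with an ascending direction $L_\sigma$ of the field $\sigma$. Their main theorem concerns a smooth field with a single critical point and a non-degenerate initial geometry. It states that, for each $\epsilon>0$, some gain eventually keeps the centroid within $\epsilon$ of the source. The gain depends on $\epsilon$, the field and the initial state. The vector $L_\sigma$ involves the true gradient, and the error bound for its measurable substitute grows with the size of the swarm.

In this work we replace this approximate convergence by exact convergence at a bounded turn rate, and we determine its cost. The first two results below assume that no speed exceeds the sum of the others. This is necessary, and it is automatic for equal speeds.

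First, when the gradient at the centroid is available, a continuous feedback takes the centroid to the source for every field considered in \cite{source}, every initial state and all positive gains (Theorem \ref{th:ideal}). Second, exact convergence is possible from noise-free intensities alone, for every turn-rate bound and for geometries of any shape and size (Theorem \ref{th:exact}, the main result). One law serves all the continuous unimodal fields of Definition \ref{def:signal}, and no deterministic exact law has a better deformation bound. Third, we find the threshold turn rate for a prescribed error $\epsilon$ and root-mean-square deformation $\eta$. For equal speeds it is $u/\sqrt{\epsilon^2+\eta^2}$ (Theorem \ref{th:threshold}). In comparison, any law under which the geometry converges, as it does in \cite{source}, needs at least $u/\epsilon$.

The ascending direction has also been analysed for single integrators \cite{resilient}, used in three dimensions \cite{so3}, and given a fully distributed implementation that includes constant-speed unicycles \cite{distributed}. These works aim at a neighbourhood of the source, as do gradient estimators based on symmetric formations \cite{circular,symmetric}. For one vehicle, there are extremum-seeking and reactive steering laws \cite{cochran,matveev}, a recent torque feedback for radially symmetric fields \cite{wang}, and a scan-and-move method that finds a point of small gradient \cite{scan}. The centroid of a constant-speed team can be steered to a target whose position is \emph{known} \cite{sun}. Our condition on the speeds appears in \cite[Prop.~1]{sun} as necessary for the centroid to be at rest. To our knowledge, exact convergence for this class of unknown fields, the optimal deformation and the threshold have not been obtained before.

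Our approach is to let the robots circle with headings whose velocities cancel. Balanced headings and circle-centre coordinates are taken from \cite{sepulchre}. The first feedback uses a standard Lyapunov cancellation from unicycle tracking \cite{jiang}, and the manoeuvres are simple elongations of curvature-bounded paths (cf.\ \cite{elongation}). The search borrows the trapping of an optimum by boundary values \cite{vavasis,bubeck} and the mesh refinement of direct search \cite{kolda}. Two further ingredients give the sharp statement. One is a grid of increasingly thin cells, which a circling robot can trace while barely disturbing the centroid. The other is the construction, for any law, of a smooth field whose source no robot ever touches. Our laws are centralised and, as in \cite{source}, collisions are not modelled.

\section{The location problem}
\subsection{Model and Problem Statement}

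We write $|\cdot|$ for the Euclidean norm, $B(y,s)$ for the closed disc of centre $y$ and radius $s$, $m(\alpha)=(\cos\alpha,\sin\alpha)^T$, and $E$ for the rotation by $\pi/2$.

\begin{definition}\label{def:signal}
Let $\sigma:\R^2\to(0,\infty)$ be continuous, tend to $0$ at infinity, and attain its maximum $\sigma^*$ at a single point $r^*$. We call $\sigma$ a \emph{unimodal signal} if all the sets $\{\sigma\ge c\}$ are connected. Following \cite{source}, we call it a \emph{signal distribution} if it is twice differentiable, its first and second derivatives are bounded, and $r^*$ is its only critical point.
\end{definition}

Every signal distribution is unimodal. Otherwise some set $\{\sigma\ge c\}$ with $c>0$ would split into two disjoint non-empty compact sets, each containing a local maximum of $\sigma$. Unimodal signals may also have corners and regions of zero gradient.

The swarm consists of $N\ge2$ robots with constant speeds $u_i>0$ and dynamics
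\begin{equation}\label{eq:dyn}
\dot r_i=u_im_i,\qquad m_i=m(\alpha_i),\qquad \dot\alpha_i=\omega_i .
\end{equation}
Its centroid is $r_c=\frac1N\sum_i r_i$, and its \emph{geometry} $X$ consists of the vectors $x_i=r_i-r_c$. A geometry is \emph{non-degenerate} if these vectors span $\R^2$. We fix a desired geometry $X^*=(x_i^*)$ with $\sum_i x_i^*=0$, for instance the initial one, and we allow it to be degenerate. The root-mean-square deformation is
\[
\Delta=\Big(\frac1N\sum_{i}|x_i-x_i^*|^2\Big)^{1/2}.
\]

Given a turn-rate bound $\wb>0$, the turning radii are $\rho_i=u_i/\wb$. We put
\begin{gather*}
\bar\rho=\frac1N\sum_i\rho_i,\qquad \hat\rho=\Big(\frac1N\sum_i\rho_i^2\Big)^{1/2},\\
\epsilon_0=\frac1N\max\Big\{0,\ 2\max_i\rho_i-\sum_i\rho_i\Big\}.
\end{gather*}
Thus $\epsilon_0=0$ is equivalent to
\begin{equation}\label{eq:speeds}
2\max_i u_i\le\sum_i u_i .
\end{equation}

\begin{definition}
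An \emph{admissible law} assigns measurable inputs with $|\omega_i|\le\wb$ to each initial state and signal, using only past readings. Precisely, fix the initial state. If two signals agree at all the points visited during $[0,t]$ under the first one, then the two trajectories agree on $[0,t]$.
\end{definition}

Admissible laws are deterministic and may have memory. Those that we construct use the initial geometry and headings in a common orientation, a clock, and the readings of one robot. They do not use absolute positions.

\begin{problem}\label{prob}
Given $\epsilon,\eta>0$, find an admissible law such that, for every unimodal signal and every initial state, $|r_c(t)-r^*|<\epsilon$ and $\Delta(t)<\eta$ for all sufficiently large $t$.
\end{problem}

The search problem of \cite{source} asks for the first inequality only. We shall also consider the \emph{exact} requirement $r_c(t)\to r^*$.

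\subsection{Balanced headings and laps}

\begin{lemma}\label{lem:phases}
For every $\lambda\in[\epsilon_0,\bar\rho]$ there are phases $\phi_1,\dots,\phi_N$ with $|\frac1N\sum_i\rho_im(\phi_i)|=\lambda$.
\end{lemma}
\begin{proof}
By continuity it suffices to attain the endpoints. Equal phases give $\bar\rho$. If $2\max_i\rho_i\ge\sum_i\rho_i$, pointing the fastest robot against all the others gives $\epsilon_0$. Otherwise $N\ge3$. While there are at least four lengths, replace the two smallest by their sum, which is at most half of the total. The last three lengths are the sides of a possibly flat triangle, and its directions give $\lambda=0$.
\end{proof}

We call the phases \emph{balanced} if $\sum_iu_im(\phi_i)=0$. Balanced phases exist under \eqref{eq:speeds}.

Fix any phases $\phi_i$ and any offsets $b_i\in\R^2$ with $\sum_ib_i=0$. Let $c_i=r_i+\rho_iEm_i$ be the centre of the left turning circle of robot $i$. The swarm is \emph{parked at} $q$ at a given instant if $c_i=q+b_i$ and $m_i=m(\phi_i)$ for all $i$. If it then applies $\omega_i\equiv\wb$, its positions $s$ time units later are
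\begin{equation}\label{eq:nominal}
q+b_i-\rho_iEm(\phi_i+\wb s).
\end{equation}
The next lemma shows that $q$ can be moved freely. Let $\mu=2\max_iu_i/\min_iu_i$.

\begin{lemma}\label{lem:lap}
The following can be done with inputs $\omega_i\in\{0,\wb\}$.
\begin{enumerate}
\item[(a)] From any state, the swarm can be parked at $r_c(0)$ in finite time.
\item[(b)] Let $d\ne0$ and $e=d/|d|$. A swarm parked at $q$ can be parked at $q+d$ by a manoeuvre, called a \emph{lap}, of duration $2\pi/\wb+|d|/\min_iu_i$. During the lap, robot $i$ stays within $\mu|d|$ of \eqref{eq:nominal} and traverses the segment $[y,y+d]$, where $y=q+b_i-\rho_iEe$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\dot c_i=u_i(1-\omega_i/\wb)m_i$. Let $d_i=|d_i|e_i$ with $|e_i|=1$, and let $\tau_i\ge|d_i|/u_i$. Robot $i$ turns at rate $\wb$ through a total angle $\Theta_i\ge2\pi$, with two interruptions. It goes straight for a time $(\tau_i+|d_i|/u_i)/2$ when its heading is first $e_i$, and for a time $(\tau_i-|d_i|/u_i)/2$ when its heading is first $-e_i$. This displaces $c_i$ by $d_i$ in time $\Theta_i/\wb+\tau_i$.

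For (a), take $d_i=r_c(0)+b_i-c_i(0)$, the angle $\Theta_i\in[2\pi,4\pi)$ that ends at heading $m(\phi_i)$, and $\tau_i=T_0-\Theta_i/\wb$ with a common, sufficiently large $T_0$.

For (b), take $d_i=d$, $\Theta_i=2\pi$ and $\tau_i=\tau=|d|/\min_ju_j$. Compared with \eqref{eq:nominal}, the centre is displaced by at most $u_i\tau$ and the heading lags by at most $\wb\tau$. The position error is therefore at most $2u_i\tau\le\mu|d|$. Let $\ell\ge0$ be the length of the run in the direction $-e$. The run in the direction $e$ is $[y,y+d+\ell e]$ if it comes first, and $[y-\ell e,y+d]$ if it comes second. Both contain $[y,y+d]$.
\end{proof}

For balanced phases, the mean of the points \eqref{eq:nominal} is $q$. Hence, throughout a lap,
\begin{equation}\label{eq:lap}
|r_c-q|\le\mu|d|,\qquad |x_i-b_i|\le\rho_i+2\mu|d| .
\end{equation}

\section{Convergence results}
\subsection{Ideal information case}

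The main theorem of \cite{source} is stated for the field
\[
L_\sigma=\frac1{ND^2}\Big(\sum_ix_ix_i^T\Big)\nabla\sigma(r_c),\qquad D=\max_i|x_i|,
\]
which determines $\nabla\sigma(r_c)$ whenever the geometry is non-degenerate. In this subsection only, we assume that $\nabla\sigma(r_c)$ is available.

Fix balanced phases and gains $\omega_0,k,\gamma>0$. Each robot receives its own guiding direction $n_i(t)=m(\omega_0t+\phi_i)$. As in \cite{source}, the heading error $\delta_i=\alpha_i-\omega_0t-\phi_i$ is followed continuously in $\R$, starting in $(-\pi,\pi]$. With $\psi(z)=z/\sqrt{1+|z|^2}$, define
\begin{align*}
z_i&=x_i-x_i^*+(u_i/\omega_0)En_i,\\
w_i&=\int_0^1Em(\omega_0t+\phi_i+s\delta_i)\,ds,\\
G_i&=\nabla\sigma(r_c)-\psi(z_i)+\frac1N\sum_j\psi(z_j).
\end{align*}

\begin{theorem}\label{th:ideal}
Assume \eqref{eq:speeds} and let $\sigma$ be a signal distribution. For all $\omega_0,k,\gamma>0$ and every initial state, the feedback
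\begin{equation}\label{eq:feedback}
\omega_i=\omega_0-k\tanh\delta_i+\gamma u_i\,w_i\cdot G_i
\end{equation}
gives $r_c\to r^*$, $\delta_i\to0$ and $z_i\to0$. The convergence is exponential if the Hessian of $\sigma$ at $r^*$ is negative definite. Moreover,
\[
|\omega_i|\le\omega_0+k+\gamma u_i\big(\sup|\nabla\sigma|+2\big).
\]
\end{theorem}

\begin{proof}
We have $m_i-n_i=\delta_iw_i$, $|w_i|\le1$ and $|w_i-En_i|\le|\delta_i|/2$. The bound on $\omega_i$ follows from $|w_i|\le1$ and $|\psi|\le1$.

Put $p_i=r_i+(u_i/\omega_0)En_i$. Since the phases are balanced, $r_c$ is the mean of the $p_i$, and $z_i=p_i-r_c-x_i^*$. Thus $G_i=-\nabla_{p_i}U$, where
\[
U=F-N\sigma(r_c),\qquad F=\sum_i\big(\sqrt{1+|z_i|^2}-1\big),
\]
and $G_i$ is a bounded, globally Lipschitz function of $p=(p_i)$. The closed loop is
\[
\dot p_i=u_i\delta_iw_i,\qquad \dot\delta_i=-k\tanh\delta_i+\gamma u_iw_i\cdot G_i ,
\]
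and its solutions are unique and global. The function $V=\frac12|\delta|^2+\gamma U$ satisfies
\[
\dot V=-k\sum_i\delta_i\tanh\delta_i\le0.
\]
As $\sigma\le\sigma^*$, the vectors $\delta$ and $z$ are bounded and $V$ converges.

Below, constants may depend on the trajectory but not on $t$. Let $T=2\pi/\omega_0$ and $I(t)=(\int_t^{t+T}|\delta|^2)^{1/2}$. Since $\delta$ is bounded,
\begin{equation}\label{eq:diss}
I(t)^2\le C\,[V(t)-V(t+T)],
\end{equation}
so $I(t)\to0$. We claim that
\begin{equation}\label{eq:obs}
|\delta(t)|+|z(t)|+|\nabla\sigma(r_c(t))|\le C\,I(t).
\end{equation}

On $[t,t+T]$ the path of $p$ has length $O(I(t))$, so $G_i$ varies by $O(I(t))$. For $s$ in this interval we get
\[
\dot\delta_i(s)=\gamma u_iEn_i(s)\cdot G_i(t)+O\big(|\delta_i(s)|+I(t)\big).
\]
Integrating with $\dot n_i=\omega_0En_i$ gives a number $a_i$, independent of $s$, such that
\[
\delta_i(s)=a_i+\frac{\gamma u_i}{\omega_0}\,n_i(s)\cdot G_i(t)+O(I(t)).
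\]
The first two terms are a constant and a sinusoid of period $T$, so they are orthogonal in $L^2(t,t+T)$. Taking norms yields $|a_i|+|G_i(t)|=O(I(t))$, and then $s=t$ gives $\delta_i(t)=O(I(t))$. Next, $\nabla\sigma(r_c)$ is the mean of the $G_i$. Finally, $\sum_iz_i=0$ and $z$ is bounded, so
\[
|z|^2\le C\sum_i\psi(z_i)\cdot z_i=-C\sum_iG_i\cdot z_i\le C|G|\,|z| .
\]
This proves \eqref{eq:obs}. In particular $\delta$, $z$ and $\nabla\sigma(r_c)$ tend to zero.

We must still exclude an escape to infinity. By \eqref{eq:obs} and $F\le|z|^2/2$,
\begin{equation}\label{eq:Vup}
V(t)\le C\,I(t)^2-\gamma N\sigma(r_c(t)).
\end{equation}
Suppose that $V\ge0$ at all times. By \eqref{eq:diss} and \eqref{eq:Vup}, the sequence $V(nT)$ decays geometrically, and hence so does $I(nT)$. The path of $p$ then has finite length, so $r_c$ has a finite limit. Since $\sigma$ is positive there, \eqref{eq:Vup} makes $V$ eventually negative, a contradiction.

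Therefore $V(t_1)<0$ for some $t_1$, and $\gamma N\sigma(r_c(t))\ge-V(t_1)>0$ for $t\ge t_1$. The centroid stays in a compact set and $\nabla\sigma(r_c)\to0$, so $r_c\to r^*$.

If the Hessian at $r^*$ is negative definite, then $\sigma^*-\sigma(y)$, $|y-r^*|^2$ and $|\nabla\sigma(y)|^2$ are comparable near $r^*$. For large $t$, \eqref{eq:diss} and \eqref{eq:obs} show that the non-increasing function $W=V+\gamma N\sigma^*\ge0$ satisfies $W(t)\le C[W(t)-W(t+T)]$. So $W$ decays exponentially, and with it $\delta$, $z$ and $r_c-r^*$.
\end{proof}

\begin{rem}
Let $X^*=X(0)$ be non-degenerate, as in \cite{source}, and apply \eqref{eq:feedback} to the signal $a\sigma$ with $a>0$. Then $|z_i(0)|=u_i/\omega_0$, and $\dot V\le0$ gives
\[
F(t)\le F(0)+N\pi^2/(2\gamma)+Na\sigma^*.
\]
For large $\omega_0,\gamma$ and small $a$, the geometry is therefore non-degenerate at all times, and the feedback can be computed from $L_\sigma$. One such choice of gains serves every $\epsilon$.
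\end{rem}

\subsection{Measured signal case}\label{sec:measured}

We now give the robots intensities only, and we drop all smoothness assumptions. The proofs for this subsection are in the Appendix.

Robot $1$ acts as a \emph{scout}. By Lemma \ref{lem:lap}, it can read the signal along any segment $[y,y+d]$. The swarm parks at
\begin{equation}\label{eq:q}
q=y-b_1+\rho_1Ed/|d|
\end{equation}
and flies a lap with displacement $d$. We call this \emph{scanning} the segment, and the largest reading along the segment is its \emph{score}.

Suppose that $b_1=\rho_1Ee_0$ for a unit vector $e_0$, so that the scout's circle passes through $q$. Then $q$ is close to $y$ when $d/|d|$ is close to $e_0$. This suggests enclosing the source in cells whose sides are all nearly parallel to $e_0$.

The search itself is defined for any phases, offsets and unit vector $e_0$. To include noise, we let the reading at time $t$ differ from $\sigma(r_1(t))$ by a continuous function of $t$ whose absolute value is at most a known $\nu\ge0$. The noise-free case is $\nu=0$.

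The law stores a \emph{record} $S$ and the point $P$ where it was read. Initially these are the scout's reading and position at $t=0$. Whenever a score exceeds $S$, they are replaced by that score and the first point of the segment attaining it. After parking at $r_c(0)$, the swarm runs the following stages $j=1,2,\dots$, with $h_j=2^{-j}$ in a fixed unit of length.

\begin{enumerate}
\item Take the lattice through the current point $P$ generated by
\[
v_\pm=h_je_0\pm h_j^2Ee_0 .
\]
It tiles the plane with closed rhombi, the \emph{cells}, whose diagonals have lengths $2h_j$ and $2h_j^2$. To scan a cell is to scan its four edges, each with $d=v_+$ or $d=v_-$.
\item Scan a cell that has $P$ as a vertex.
\item While some unscanned cell meets an edge of this stage with a score of at least $S-2\nu$, where $S$ is the current record, scan such a cell.
\end{enumerate}

Choices are made by any fixed rule. Between scans, $q$ is moved along a straight line by the least number of equal laps with $|d|\le2h_j$. Let $U_j$ be the union of the cells scanned in stage $j$, let $S_j$ be the record at the end of that stage, and let $S_0$ be the initial record.

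\begin{lemma}\label{lem:search}
Let $\sigma$ be unimodal, with $\sigma(r_1(0))>4\nu$. Then every stage ends, and:
\begin{enumerate}
\item[(a)] each cell scanned in stage $j$ meets a cell that intersects $\{\sigma\ge S_{j-1}-3\nu\}$;
\item[(b)] $U_j$ contains $r^*$ and the final record point of the stage;
\item[(c)] $S_j\ge\min\{\sigma(y):|y-r^*|\le h_j^2\}-\nu$.
\end{enumerate}
\end{lemma}

Part (b) gives the swarm a guaranteed enclosure of the source without any quantitative knowledge of the field. To state the main result, let
\[
g=\min_i\big|\,|x_i^*|-\rho_i\,\big| .
\]
This is the smallest distance from the origin to one of the circles of centre $x_i^*$ and radius $\rho_i$.

\begin{theorem}\label{th:exact}
Let $N\ge2$, the speeds, $\wb>0$ and $X^*$ be arbitrary, and let the readings be noise-free.
\begin{enumerate}
\item[(a)] If \eqref{eq:speeds} holds, there is an admissible law such that, for every unimodal signal and every initial state, $r_c(t)\to r^*$ and
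\begin{equation}\label{eq:deform}
\limsup_{t\to\infty}|x_i(t)-x_i^*|\le\rho_i+g\quad\text{for all }i.
\end{equation}
\item[(b)] Under the same law, $|r_c(t)-r^*|$ decays exponentially whenever there are $\beta,C_1,C_2>0$ such that, near $r^*$,
\begin{equation}\label{eq:power}
C_1|y-r^*|^\beta\le\sigma^*-\sigma(y)\le C_2|y-r^*|^\beta .
\end{equation}
\item[(c)] Conversely, suppose that an admissible law, started from some fixed state, gives $r_c(t)\to r^*$ for every signal distribution. Then \eqref{eq:speeds} holds. Moreover, for some signal distribution and some $i$,
\[
\limsup_{t\to\infty}|x_i(t)-x_i^*|\ge\rho_i+g .
\]
\end{enumerate}
\end{theorem}

Condition \eqref{eq:power} covers non-degenerate maxima ($\beta=2$), cones ($\beta=1$) and flatter peaks. The law does not need to know $\beta$.

For $0<c\le\sigma^*$, let
\[
R(c)=\max\{|y-r^*|:\sigma(y)\ge c\}.
\]
By compactness, $R(c')$ decreases to $R(c)$ as $c'$ increases to $c$. Also $R(\sigma^*)=0$.

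\begin{corollary}\label{cor:noise}
Assume \eqref{eq:speeds}. Let $\sigma$ be unimodal, let the reading error be continuous and bounded by a known $\nu$, and let $\sigma>4\nu$ at the scout's initial position. The law of Theorem \ref{th:exact}, run with this $\nu$, satisfies \eqref{eq:deform} and
\[
\limsup_{t\to\infty}|r_c(t)-r^*|\le R(\sigma^*-4\nu).
\]
\end{corollary}

This bound depends neither on $\wb$ nor on the size of the swarm. It applies in particular when the measured field is continuous and uniformly within $\nu$ of $\sigma$, however many local maxima it has.

When a positive error is tolerated, the swarm may stop searching as soon as its enclosure is small enough. The cost $g$ then disappears.

\begin{theorem}\label{th:threshold}
Let $N\ge2$, $X^*$ and $\eta>0$ be arbitrary, and let the readings be noise-free. For $\epsilon_0<\epsilon\le\bar\rho$, Problem \ref{prob} has a solution if and only if
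\[
\epsilon^2+\eta^2>\hat\rho^{\,2}.
\]
For $0<\epsilon<\epsilon_0$ it has none. If all the speeds equal $u$, then for every $\epsilon>0$ it has a solution if and only if
\[
\wb>\frac{u}{\sqrt{\epsilon^2+\eta^2}} .
\]
The impossibility statements hold even if the robots know $r^*$.
\end{theorem}

\begin{rem}\label{rem:rigid}
Suppose that the speeds equal $u$, that $|\omega_i|\le\wb$, and that the geometry converges. Lemma \ref{lem:kin}(a), with $X^*$ the limit geometry, gives $\limsup|r_c-r^*|\ge u/\wb$. Under the law of \cite{source} the relative velocities decay exponentially, so the geometry does converge. No tuning of that law gives exact convergence at a bounded turn rate.
\end{rem}

\section{Numerical example}

We evaluate the formulas above in one case; no simulation is involved. Four aircraft fly at $15$ m/s and are assigned the corners of a square with $|x_i^*|=100$ m.

For $\epsilon=1$ m and $\eta=40$ m, Theorem \ref{th:threshold} shows that $\wb=0.375$ rad/s is enough. The same value works for every smaller $\epsilon$. By Remark \ref{rem:rigid}, a formation that becomes rigid needs at least $15$ rad/s to maintain an error below $1$ m.

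At $\wb=0.375$ rad/s we have $\rho_i=40$ m and $g=60$ m. The law of Theorem \ref{th:exact} takes the centroid to the source, while asymptotically the scout stays within $100$ m of its place and the other aircraft within $60$ m of theirs. No admissible law that is exact for all signal distributions can guarantee less than $100$ m for every aircraft.

\section{Conclusions}

A bound on the turn rate does not limit the accuracy with which a planar constant-speed swarm can centre itself on the source of a unimodal signal, provided that no speed exceeds the sum of the others and the readings are noise-free. It limits how rigid the swarm can be. We have determined this limit for exact convergence and, when the speeds are equal, for every prescribed error.

The measured law relies on exact execution of the laps and on a common clock, and it makes no attempt to shorten the initial approach. Actuation errors, collisions, distributed implementation and three-dimensional motion remain to be studied. For unequal speeds, Theorem \ref{th:threshold} does not characterise the cases $\epsilon=\epsilon_0$ and $\epsilon>\bar\rho$.

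\section{Appendix}

We prove the statements of Section \ref{sec:measured}, treating the constructions first and the lower bounds afterwards.

\begin{proof}[Proof of Lemma \ref{lem:search}]
The record never decreases, $S_0>3\nu$, and $\sigma(P)\ge S-\nu$ at all times. The first cell of stage $j$ therefore intersects $\{\sigma\ge S_{j-1}-3\nu\}$. Each later cell meets an edge with a score of at least $S_{j-1}-2\nu$, and such an edge intersects the same set. This proves (a). The set is compact because $S_{j-1}>3\nu$. Hence only finitely many cells can be scanned, and the stage ends.

The final record point lies in $U_j$, since it is either a vertex of the first cell or a point of a scanned edge. It also lies in the connected set $\Omega=\{\sigma\ge S_j-\nu\}$, which contains $r^*$. Let $U'$ be the union of the unscanned cells. The sets $U_j$ and $U'$ are closed and cover the plane. If $\Omega\not\subset U_j$, connectedness gives a point of $\Omega\cap U_j\cap U'$. This point belongs to an unscanned cell and to a scanned edge, and that edge has a score of at least $S_j-2\nu$. The stage would then not have ended. So $\Omega\subset U_j$, which proves (b).

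Every chord of a cell in the direction $Ee_0$ has length at most $2h_j^2$. By (b), some scanned edge thus passes within $h_j^2$ of $r^*$, and (c) follows.
\end{proof}

Cells have diameter $2h_j$. Writing $R_j=R(S_{j-1}-3\nu)$, parts (a) and (c) give
\begin{equation}\label{eq:enclosure}
U_j\subset B(r^*,R_j+4h_j),\qquad \lim_{j\to\infty}R_j\le R(\sigma^*-4\nu),
\end{equation}
where the sequence $R_j$ is non-increasing.

\begin{proof}[Proof of Theorem \ref{th:exact}(a), (b) and Corollary \ref{cor:noise}]
Relabel the robots so that $i=1$ attains the minimum defining $g$. Choose a unit vector $e_0$ with $x_1^*=|x_1^*|Ee_0$, and set
\[
b_1=\rho_1Ee_0,\qquad b_i=x_i^*-\frac{b_1-x_1^*}{N-1}\quad(i\ge2).
\]
Then $\sum_ib_i=0$, $|b_1-x_1^*|=g$, and $|b_i-x_i^*|=g/(N-1)$ for $i\ge2$. Run the search with these offsets and balanced phases. Each stage has finitely many laps, and each lap lasts at least $2\pi/\wb$. The stages therefore cover all times after the initial parking. Every decision uses past readings only, so the law is admissible when $\nu=0$.

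In stage $j$, the directions $v_\pm/|v_\pm|$ are within $\arctan h_j\le h_j$ of $e_0$. By \eqref{eq:q} and \eqref{eq:enclosure}, the parking points at the start and at the end of each scan lie in $B(r^*,A_j)$, where
\[
A_j=R_j+(4+\rho_1)h_j .
\]
The sequence $A_j$ decreases and discs are convex. Hence, for $j\ge2$, all the parking points of stage $j$ lie in $B(r^*,A_{j-1})$, including those used between scans. Every lap of the stage has $|d|\le2h_j$, so \eqref{eq:lap} gives, throughout the stage,
\begin{equation}\label{eq:stage}
\begin{aligned}
|r_c-r^*|&\le A_{j-1}+2\mu h_j,\\
|x_i-x_i^*|&\le\rho_i+|b_i-x_i^*|+4\mu h_j .
\end{aligned}
\end{equation}
Letting $j\to\infty$ proves the corollary. The case $\nu=0$ is part (a), because $\sigma>0$ everywhere.

For (b), let $\nu=0$ and $\kappa=(C_2/C_1)^{1/\beta}$. For large $j$, the set $\{\sigma\ge S_{j-1}\}$ lies in the neighbourhood where \eqref{eq:power} holds. Lemma \ref{lem:search}(c) gives $S_{j-1}\ge\sigma^*-C_2h_{j-1}^{2\beta}$, and hence
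\[
R_j\le\kappa h_{j-1}^2=4\kappa h_j^2 .
\]
The coordinates of $y_1e_0+y_2Ee_0$ in the basis $v_\pm$ are $\frac12(y_1/h_j\pm y_2/h_j^2)$. On $B(r^*,R_j)$, each of them ranges over an interval of length at most $8\kappa$. This disc thus meets at most $(8\kappa+2)^2$ cells. By Lemma \ref{lem:search}(a), at most $9(8\kappa+2)^2$ cells are scanned in stage $j$.

Moreover $A_{j-1}=O(h_j)$, so each move between scans takes a bounded number of laps. The durations of the stages are therefore bounded uniformly in $j$. By \eqref{eq:stage} the error in stage $j$ is $O(2^{-j})$, so it decays exponentially in time.
\end{proof}

The lower bounds rest on two lemmas. The first is purely kinematic. Its part (a) applies to the whole swarm the classical computation for curves confined to a ball (cf.\ \cite{chakerian}).

\begin{lemma}\label{lem:kin}
Every trajectory of \eqref{eq:dyn} with $|\omega_i|\le\wb$ has the following properties.
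\begin{enumerate}
\item[(a)] $|r_c-r^*|^2+\Delta^2\ge\hat\rho^{\,2}$ at arbitrarily large times.
\item[(b)] $\limsup_{t\to\infty}|r_c-r^*|\ge\epsilon_0$.
\item[(c)] For every $i$ and every point $o\in\R^2$,
\[
\liminf_{t\to\infty}|r_i-o|+\limsup_{t\to\infty}|r_i-o|\ge2\rho_i .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $y_i=r_i-r^*-x_i^*$ and $Q=\frac1N\sum_i|y_i|^2$. Since $\sum_i(x_i-x_i^*)=0$, we have $Q=|r_c-r^*|^2+\Delta^2$. The function $\dot Q$ is locally Lipschitz. By the Cauchy--Schwarz inequality, almost everywhere,
\[
\ddot Q=\frac2N\sum_i\big(u_i^2+u_i\omega_i\,y_i\cdot Em_i\big)\ge2\wb^2\hat\rho\,\big(\hat\rho-\sqrt Q\big).
\]
Suppose that $Q<\hat\rho^{\,2}$ on $[t_0,\infty)$. Then $Q$ is convex and bounded there, hence non-increasing. This gives $\ddot Q\ge2\wb^2\hat\rho(\hat\rho-\sqrt{Q(t_0)})>0$, which contradicts boundedness.

(b) We may assume $\epsilon_0>0$. Let $i$ be the fastest robot and $W=(r_c-r^*)\cdot m_i$. Then
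\begin{align*}
\dot W&\ge\frac1N\Big(u_i-\sum_{j\ne i}u_j\Big)-\wb|r_c-r^*|\\
&=\wb\big(\epsilon_0-|r_c-r^*|\big).
\end{align*}
If (b) failed, $W$ would be bounded and would also tend to infinity.

(c) Put $y=r_i-o$, and let $\ell_-$ and $\ell_+$ be the lower and upper limits of $|y|$. Suppose that $\ell_-+\ell_+<2\rho_i$. The argument of (a), applied to $|y|^2$, gives $\ell_+\ge\rho_i$. So $\ell_-<\rho_i\le\ell_+$. Choose $a\in(\ell_-,\rho_i)$ and $b>\ell_+$ with $a+b<2\rho_i$.

The function $|y|$ rises through the level $a$ infinitely often, and $\frac{d}{dt}|y|^2=2u_i\,y\cdot m_i$. Hence there is a time $t_1$ such that $|y(t_1)|<a$, $y\cdot m_i>0$ at $t_1$, and $|y|<b$ on $[t_1,\infty)$. Since $|y|$ is not eventually monotone, $y\cdot m_i$ has a first zero $t_2>t_1$. Write $d_1=|y(t_1)|$ and $d_2=|y(t_2)|$, so that $d_1<d_2$.

The function $J=y\cdot Em_i$ satisfies $\dot J=-\omega_i\,y\cdot m_i$, $|J(t_1)|\le d_1$ and $|J(t_2)|=d_2$. Therefore
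\[
d_2-d_1\le\wb\int_{t_1}^{t_2}y\cdot m_i\,dt=\frac{d_2^2-d_1^2}{2\rho_i}.
\]
Thus $2\rho_i\le d_1+d_2<a+b$, a contradiction.
\end{proof}

The second lemma concerns information. For a particular signal, a law might guess the source, check the guess by crossing it in two directions, and never return. We show that no law can do so for all signals.

\begin{lemma}\label{lem:return}
Fix an admissible law and an initial state. There is a signal distribution whose source is never occupied by a robot. If the law gives $r_c\to r^*$ for all signal distributions, then for this signal some robot satisfies $\liminf_{t\to\infty}|r_i(t)-r^*|=0$.
\end{lemma}
\begin{proof}
Let $r_0^*$ be a point other than the initial positions, and let $f_0(y)=|y-r_0^*|^2/2$. Write $\|\cdot\|_{C^2}$ for the largest of the supremum norms of a function, its gradient and its Hessian, the last in operator norm. Let $\mathcal F$ be the set of $C^2$ functions $f$ such that $f-f_0$ has compact support and $\|f-f_0\|_{C^2}\le1/2$. Each $f\in\mathcal F$ is strongly convex, and $e^{-f}$ is a signal distribution whose source is the minimiser of $f$. By the trajectory under $f$ we mean the one for the signal $e^{-f}$.

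\emph{Moving the source.} Fix a smooth function $\chi$ supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. Let $f\in\mathcal F$ have minimiser $o$. Let $0<s\le1$, $0<\theta<1/2$ and $|o'-o|=\theta s$, and define
\begin{equation}\label{eq:perturb}
\tilde f(y)=f(y)-\chi\Big(\frac{y-o}{s}\Big)\,\nabla f(o')\cdot(y-o).
\end{equation}
Then $\nabla\tilde f(o')=0$, and $\tilde f=f$ outside $B(o,s)$. Since $|\nabla f(o')|\le\frac32\theta s$, we have $\|\tilde f-f\|_{C^2}\le C_0\theta$, where $C_0$ depends only on $\chi$. Fix numbers $\theta_k\in(0,1/2)$ with $C_0\sum_{k\ge0}\theta_k\le1/4$.

\emph{Where a robot can go.} Use coordinates $(\xi,\zeta)$ with origin at the position of robot $i$ at some time $t$, and with the $\xi$-axis along its heading at that time. At time $t+v$, with $0\le v\le1/\wb$, every input gives $\xi\ge u_iv\cos1\ge u_iv/2$ and $|\zeta|\le u_i\wb v^2/2$. During $[t,t+1/\wb]$ the robot is therefore confined to the closed set
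\[
\Gamma=\{(\xi,\zeta):|\zeta|\le2\xi^2/\rho_i\}.
\]
We also obtain
\begin{equation}\label{eq:chord}
|r_i(t+v)-r_i(t)|\ge u_iv/2\qquad(0\le v\le1/\wb).
\end{equation}

\emph{Induction.} We construct functions $f_k\in\mathcal F$ with minimisers $r_k^*$, nested closed discs $B_k$ of positive radius centred at $r_k^*$, and increasing times $t_k$. They will be such that, under $f_k$, no robot meets $B_k$ during $[0,t_k]$. Start with $f_0$, $t_0=0$ and a small disc $B_0$.

If no robot ever occupies $r_k^*$ under $f_k$, stop and put $f=f_k$. Otherwise let $T_k>t_k$ be the first time at which one does, and let $i=i_k$ be such a robot. For small $\tau>0$ put
\[
t_{k+1}=T_k-\tau,\qquad s=\tfrac14\tau\min_ju_j .
\]
A robot that is not at $r_k^*$ at time $T_k$ keeps a positive distance from it on $[0,T_k]$. A robot that is there obeys \eqref{eq:chord} during the preceding $1/\wb$ time units, and keeps a positive distance before that. So, for all small $\tau$, no robot meets $B(r_k^*,s)$ during $[0,t_{k+1}]$. Fix such a $\tau$ that also satisfies
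\begin{gather*}
\tau<\min\{T_k-t_k,\,1/(2\wb)\},\qquad s\le1,\\
B(r_k^*,s)\subset B_k,\qquad \theta_ks>4u_i\wb\tau^2 .
\end{gather*}
The last condition can be met because $s$ is proportional to $\tau$.

Let $\Gamma_k$ be the set $\Gamma$ of robot $i$ at time $t_{k+1}$. The point $r_k^*$ belongs to $\Gamma_k$ and has $|\xi|\le u_i\tau$, so that $2\xi^2/\rho_i\le2u_i\wb\tau^2$. Shifting it by $\theta_ks$ in the $\zeta$-direction thus gives a point $r_{k+1}^*\notin\Gamma_k$. Define $f_{k+1}$ from $f_k$ by \eqref{eq:perturb}, with $o=r_k^*$ and $o'=r_{k+1}^*$. Then $\|f_{k+1}-f_0\|_{C^2}\le1/4$. Choose a disc $B_{k+1}\subset B(r_k^*,s)\setminus\Gamma_k$ centred at $r_{k+1}^*$. By admissibility, the trajectories under $f_k$ and $f_{k+1}$ agree on $[0,t_{k+1}]$. This completes the step.

\emph{The limit.} Suppose that the induction never stops. For $l>k$ we have $f_l=f_{k+1}$ outside $B_{k+1}$, so the trajectories under $f_l$ and $f_k$ agree on $[0,t_{k+1}]$. Under $f_l$, robot $i_k$ therefore stays in $\Gamma_k$ during $[t_{k+1},t_{k+1}+1/\wb]$, whereas $r_l^*\in B_{k+1}$ lies outside $\Gamma_k$. If $i_l=i_k$, it follows that $T_l>t_{k+1}+1/\wb$, and hence
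\[
t_{l+1}>t_{k+1}+1/(2\wb).
\]
Some robot occurs infinitely often among the $i_k$, so $t_k\to\infty$.

The differences $f_k-f_0$ are supported in $B_0$ and converge in $\|\cdot\|_{C^2}$. Thus $f_k\to f\in\mathcal F$, with $\|f-f_0\|_{C^2}\le1/4$. Any accumulation point of the sequence $r_k^*$ is a critical point of $f$ and belongs to every $B_k$. So the minimiser $r^*$ of $f$ belongs to every $B_k$. Since $f=f_k$ outside $B_k$, no robot meets $B_k$ during $[0,t_k]$ under $f$. Hence $r^*$ is never occupied, which is the first assertion.

For the second assertion, suppose that under $f$ all the lower limits $\liminf|r_i-r^*|$ are positive. As $r^*$ is never occupied, some disc $B(r^*,s)$ with $0<s\le1$ is never visited. Apply \eqref{eq:perturb} in this disc with $\theta=\theta_0$. We obtain $\tilde f\in\mathcal F$ with the same trajectory and a different minimiser. The centroid cannot converge to both minimisers, a contradiction.
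\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}(c)]
Lemma \ref{lem:kin}(b) gives $\epsilon_0=0$, which is \eqref{eq:speeds}. Take the signal and the robot $i$ of Lemma \ref{lem:return}, and put $y=r_i-r^*-x_i^*$. Along some sequence of times tending to infinity, $|y|\to|x_i^*|$. Hence
\[
\liminf_{t\to\infty}|y|\le|x_i^*|\le\limsup_{t\to\infty}|y|.
\]
Together with Lemma \ref{lem:kin}(c), this gives
\begin{align*}
\limsup_{t\to\infty}|y|&\ge\max\{|x_i^*|,\ 2\rho_i-|x_i^*|\}\\
&=\rho_i+\big|\,|x_i^*|-\rho_i\,\big|\ge\rho_i+g .
\end{align*}
Since $y-(x_i-x_i^*)=r_c-r^*\to0$, the same bound holds for $x_i-x_i^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:threshold}]
If $|r_c-r^*|<\epsilon$ and $\Delta<\eta$ for all large $t$, then parts (a) and (b) of Lemma \ref{lem:kin} give $\epsilon^2+\eta^2>\hat\rho^{\,2}$ and $\epsilon\ge\epsilon_0$. That lemma concerns arbitrary inputs bounded by $\wb$, so knowing $r^*$ does not help.

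For sufficiency, choose $\lambda\in[\epsilon_0,\bar\rho]$ with
\[
\lambda<\epsilon,\qquad\hat\rho^{\,2}-\lambda^2<\eta^2 .
\]
If $\epsilon_0<\epsilon\le\bar\rho$ and $\epsilon^2+\eta^2>\hat\rho^{\,2}$, any $\lambda$ slightly below $\epsilon$ will do. For equal speeds we have $\epsilon_0=0$ and $\bar\rho=\hat\rho=u/\wb$. In the remaining case, $\epsilon>\bar\rho$, we can then take $\lambda=\bar\rho$.

Take the phases that Lemma \ref{lem:phases} provides for $\lambda$, the offsets $b_i=x_i^*$, and any $e_0$. Run the search with $\nu=0$ until a stage ends with $\operatorname{diam}U_j<\epsilon-\lambda$. The swarm can test this condition, and by \eqref{eq:enclosure} it is eventually met. Lemma \ref{lem:search}(b) then gives $|P-r^*|<\epsilon-\lambda$.

Finally, park at $P$ and apply $\omega_i\equiv\wb$ from then on. By \eqref{eq:nominal}, at all later times $|r_c-P|=\lambda$ and
\[
\Delta^2=\frac1N\sum_i|r_i-P-x_i^*|^2-|r_c-P|^2=\hat\rho^{\,2}-\lambda^2 .
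\]
Therefore $|r_c-r^*|<\epsilon$ and $\Delta<\eta$.
\end{proof}

\end{document}
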